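\documentclass[11pt,a4paper]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\av}{\mathbf{a}}
\newcommand{\tv}{\mathbf{t}}
\newcommand{\SW}{\mathtt{SW}}

\title{Belief-Invariance and Social Welfare: \\
A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Auletta, Ferraioli, Rai, Scarpa and Winter (arXiv:1605.07896) study a
two-player game of incomplete information with a parameter $\eps$. Their
theorem asserts that a canonical \emph{communication equilibrium} of this game
must be \emph{correlated} once its social welfare reaches $2-\eps$.

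We show that this is false for every $0<\eps<1$. The optimal equilibrium
welfare is $2-\eps+\eps^2/(4-2\eps)$, and no equilibrium attaining it is even
\emph{belief-invariant}.

We then repair the game by replacing the constant $2$ in its payoff table with a
parameter $h>1-\eps$. The theorem, with its threshold adjusted to $h$, holds if
and only if $h<2(1-\eps)$. The proof uses a dominant action, one false report
and one identity. It establishes the conclusion that the original example was
meant to support: there are games in which non-belief-invariant communication
equilibria exist and all of them have suboptimal social welfare.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A mediator can enlarge the set of equilibria of a game by giving private advice
to the players. Advice drawn without any input from them leads to the
\emph{correlated equilibria} of Aumann~\cite{Aum74}. If the players have private
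types and may report them first, one obtains the \emph{communication equilibria}
of Myerson and Forges~\cite{Mye82,For86}. In between lie the
\emph{belief-invariant equilibria}, whose advice tells no player anything new
about the types of the others~\cite{For06,AFRSW}. Physicists know this condition
as \emph{non-signalling}~\cite{PR94}.

Auletta, Ferraioli, Rai, Scarpa and Winter~\cite{AFRSW} placed these classes,
and a quantum one, in a common framework and compared their social welfare.
One direction of this comparison asks how much a richer class can gain. It is
studied for quantum advice in~\cite{Pappa15,SZY16,GMMP19,AMP22,WSW26}, and is not
our subject here. The other direction is less expected: the best equilibria of
the largest class may all belong to a smaller one, so that leaking information
is always costly. The main theorem of~\cite{AFRSW} (Theorem~17, in
Section~4.2)\footnote{Numbers refer to the revised arXiv text of~\cite{AFRSW},
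in which quantum equilibria occupy Section~5. We have not compared it with the
typeset journal article.} is offered as an instance of this. It asserts that,
in the game of Figure~\ref{fig:game} with $h=2$, only correlated equilibria
reach welfare $2-\eps$ or more among the canonical communication equilibria.
The resulting existence claim is repeated in~\cite{GMMP19}. We know of no other
proof of the theorem and of no earlier correction.

\paragraph{Our contribution.}
The theorem cannot be proved as stated, because it is false. We give a
counterexample, together with a corrected theorem that has a short proof.
Throughout, $0<\eps<1$ and $h>1-\eps$, and $G_h$ is the game of
Figure~\ref{fig:game}. Its best correlated welfare turns out to be the relevant
threshold $W=1-\eps+(h+2)/4$ in the cases $h<2(1-\eps)$ and $h=2$. For $h=2$
we have $W=2-\eps$.
\begin{itemize}
\item If $h<2(1-\eps)$, every canonical communication equilibrium with welfare
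at least $W$ is correlated. In fact it is a public lottery between two pure Nash
equilibria (Theorem~\ref{thm:main}).
\item If $h\ge 2(1-\eps)$, and in particular if $h=2$, some non-belief-invariant
equilibrium has welfare at least $W$ (Proposition~\ref{prop:signal}).
\item For $h=2$ we compute the optimal welfare. We also show that the original
statement holds among belief-invariant equilibria, and that it holds among all
communication equilibria up to total variation distance $\eps/(2-\eps)$
(Theorem~\ref{thm:original}).
\end{itemize}

The game $G_2$, the reduction by dominance and the lotteries are taken
from~\cite{AFRSW}. The argument there goes on to enumerate the deviations of a
player of type $1$ and to derive six inequalities. Our proof of
Theorem~\ref{thm:main} needs none of them. It uses a single deviation of type
$0$, which is overlooked there: report type $1$ and ignore the advice. Bounding
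welfare by means of a false report is a standard device of mechanism design. A
close example is due to Fujii~\cite[Proposition~5.7]{Fuj25}, who uses it to show
that a certain two-player game has just one communication equilibrium. In our
games, by contrast, non-belief-invariant equilibria do exist. No result of these
papers is used in our proofs.

\paragraph{Organization of the paper.}
Section~\ref{sec:prel} fixes the definitions. Section~\ref{sec:welfare} proves
the corrected theorem, gives the counterexample, and then analyses the original
game. Section~\ref{sec:conclusion} lists two remaining questions.

\section{Preliminaries}
\label{sec:prel}

In this section we recall the notions of~\cite{AFRSW}, in the special case that
we need.

\subsection{Games with incomplete information}

There are two players, and $j$ always denotes the opponent of $i$. Player $i$
observes a type $t_i\in\{0,1\}$, chooses an action $a_i\in\{0,1\}$ and earns
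$v_i(\tv,\av)$. The four type profiles are equally likely. A \emph{correlation}
is a conditional distribution $Q(\av\mid\tv)$, and its expected \emph{social
welfare} is
\[
  \SW(Q)=\frac14\sum_{\tv,\av}Q(\av\mid\tv)\bigl(v_1(\tv,\av)+v_2(\tv,\av)\bigr).
\]

\subsection{Equilibria}

The players report types to a mediator, who samples $\av$ from $Q$ and privately
tells player $i$ to play $a_i$. We call $Q$ a (canonical) \emph{communication
equilibrium} if, for all $i$, all types $t_i$, all reports $r_i$ and all maps
$\chi\colon\{0,1\}\to\{0,1\}$,
\begin{equation}
\label{eq:ic}
  \sum_{t_j,\av}Q(\av\mid t_i,t_j)\,v_i(\tv,\av)
  \;\ge\;
  \sum_{t_j,\av}Q(\av\mid r_i,t_j)\,v_i\bigl(\tv,(\chi(a_i),a_j)\bigr).
\end{equation}
Each side is twice an expected payoff conditional on $t_i$. We refer to it as a
\emph{doubled payoff}.

The equilibrium is \emph{belief-invariant} if, for each $i$, the distribution of
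$a_i$ under $Q(\cdot\mid\tv)$ does not depend on $t_j$. This property survives
local processing of reports and advice, so it is enough to test it on the
canonical form.

We call $Q$ a \emph{correlated equilibrium} if it is induced by rules
$a_i=g_i(t_i,s_i)$, where the signals $(s_1,s_2)$ are independent of the types
and $g_i(t_i,s_i)$ is a best response given $t_i$ and $s_i$. Such a $Q$
satisfies~\eqref{eq:ic}, since the deviation there amounts to playing
$\chi(g_i(r_i,s_i))$. It is clearly belief-invariant. Any publicly announced
lottery over pure Nash equilibria is a correlated equilibrium.

\section{Impact of correlation on social welfare}
\label{sec:welfare}

In this section we fix $0<\eps<1$ and $h>1-\eps$, and we write
\[
  c=1-\eps,\qquad W=c+\frac{h+2}{4}.
\]
The payoffs of $G_h$ are given in Figure~\ref{fig:game}.

\begin{figure}[htb]
\centering
\renewcommand{\arraystretch}{1.3}
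\begin{tabular}{c|c|c|}
\multicolumn{1}{c}{}&\multicolumn{1}{c}{$0$}&\multicolumn{1}{c}{$1$}\\ \cline{2-3}
$0$ & $c,\ c$ & $h,\ 0$\\ \cline{2-3}
$1$ & $0,\ h$ & $h-\eps,\ h-\eps$\\ \cline{2-3}
\multicolumn{1}{c}{}&\multicolumn{2}{c}{$t_1t_2=0$}
\end{tabular}
\qquad\qquad
\begin{tabular}{c|c|c|}
\multicolumn{1}{c}{}&\multicolumn{1}{c}{$0$}&\multicolumn{1}{c}{$1$}\\ \cline{2-3}
$0$ & $0,\ 0$ & $1,\ 1$\\ \cline{2-3}
$1$ & $1,\ 1$ & $0,\ 0$\\ \cline{2-3}
\multicolumn{1}{c}{}&\multicolumn{2}{c}{$t_1t_2=1$}
\end{tabular}
\caption{The game $G_h$, with $c=1-\eps$. Player 1 picks the row. The game
of~\cite[Section~4.2]{AFRSW} is $G_2$.}
\label{fig:game}
\end{figure}

\subsection{Correlated equilibria can outperform all others}
\label{sec:main}

Action $0$ is strictly dominant for a player of type $0$. Hence, in a
communication equilibrium $Q$, whoever reports $0$ is told to play $0$. Such a
$Q$ is determined by
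\begin{gather*}
  x_1=Q(10\mid 10),\qquad x_2=Q(01\mid 01),\\
  y_1=Q(10\mid 11),\qquad y_2=Q(01\mid 11),\qquad z=Q(11\mid 11).
\end{gather*}
Put $x=x_1+x_2$ and $y=y_1+y_2\le 1$. Adding up the payoffs over the four type
profiles gives
\[
  4\,\SW(Q)=2c+\bigl[2c(2-x)+hx\bigr]+2y,
\]
which rearranges to
\begin{equation}
\label{eq:identity}
  4\bigl(W-\SW(Q)\bigr)=(2c-h)(x-y)+(h+2\eps)(1-y).
\end{equation}

\begin{lemma}
\label{lem:lie}
In every communication equilibrium of $G_h$ we have $x_i\ge y_i$ for $i=1,2$.
\end{lemma}
\begin{proof}
Let player $j$, of type $0$, report $1$ and still play $0$. If $t_i=0$, the
actions do not change. If $t_i=1$, player $i$ now plays $1$ with probability
$y_i+z$ instead of $x_i$. Player $j$ earns $h$ when $i$ plays $1$ and $c<h$
otherwise, so the lie is profitable unless $x_i\ge y_i+z$.
\end{proof}

Let $L_i$ be the pure strategy profile in which player $i$ plays $a_i=t_i$ and
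player $j$ always plays $0$. It is a Nash equilibrium. Indeed, player $i$ of
type $1$ has doubled payoff $1$ from action $1$ and $c<1$ from action $0$, and
in all other cases the action played is a best response in each type profile.
So for $0\le\lambda\le1$ the lottery
\[
  C_\lambda=\lambda L_1+(1-\lambda)L_2
\]
is a correlated equilibrium. It has $x_1=y_1=\lambda$ and $x_2=y_2=1-\lambda$,
and hence welfare $W$.

\begin{theorem}
\label{thm:main}
Let $0<\eps<1$ and $1-\eps<h<2(1-\eps)$. The canonical communication equilibria
of $G_h$ with social welfare at least $W$ are exactly the lotteries $C_\lambda$.
In particular, all of them are correlated.
\end{theorem}
\begin{proof}
Both coefficients on the right of~\eqref{eq:identity} are positive. Moreover
$y\le1$, and $x\ge y$ by Lemma~\ref{lem:lie}. Thus $\SW(Q)\ge W$ forces $x=y=1$.
By Lemma~\ref{lem:lie} again, $x_i=y_i$ for both players, that is, $Q=C_{y_1}$.
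\end{proof}

\begin{remark}
Adding $(2-h)/8$ to every payoff changes no incentive and moves the threshold
from $W$ to $2-\eps$. In the shifted game, for $h$ as in
Theorem~\ref{thm:main}, the statement of~\cite{AFRSW} therefore holds word for
word. If $\eps<1/2$ we may take $h=2-3\eps$, and then every payoff is within
$3\eps$ of its original value.
\end{remark}

\subsection{A non-belief-invariant equilibrium}
\label{sec:signal}

We now give one equilibrium that serves two purposes. It shows that
Theorem~\ref{thm:main} does exclude some equilibria, and it refutes the original
statement. Let $Q^\circ$ tell action $0$ to anyone who reports $0$, and set
\[
  x_1=x_2=u:=\frac1{1+c}=\frac1{2-\eps},\qquad y_1=y_2=\frac12,\qquad z=0.
\]

\begin{proposition}
\label{prop:signal}
For all $0<\eps<1$ and $h>1-\eps$, the correlation $Q^\circ$ is a communication
equilibrium of $G_h$. It is not belief-invariant, and
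\[
  \SW(Q^\circ)=W+\frac{(h-2c)\,\eps}{4(2-\eps)}.
\]
\end{proposition}
\begin{proof}
Note that $cu=1-u<\frac12<u<1$. We check~\eqref{eq:ic} for each type and each
report of player $i$.
\begin{itemize}
\item \emph{Type $0$, either report.} Action $0$ is optimal whatever the advice.
Lying only lowers, from $u$ to $\frac12$, the probability that an opponent of
type $1$ plays $1$. As $h>c$, it does not pay.
\item \emph{Type $1$, report $1$.} If the advice is $0$, then $(t_j,a_j)$ is
$(0,0)$ or $(1,1)$, and action $0$ is optimal in both cases. If the advice is
$1$, then $a_j=0$. This event has probability $u$ when $t_j=0$ and $\frac12$ when
$t_j=1$. Obeying contributes $\frac12$ to the doubled payoff, and disobeying
contributes $cu<\frac12$. So obedience is optimal, with doubled payoff
$c(1-u)+1=c+u$.
\item \emph{Type $1$, report $0$.} The advice is constant. Action $0$ has doubled
payoff $c+u$ and action $1$ has $1-u$. Neither exceeds $c+u$.
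\end{itemize}
A player of type $1$ is told $1$ with probability $u$ or $\frac12$, according to
the opponent's type, so $Q^\circ$ is not belief-invariant. The welfare is given
by~\eqref{eq:identity} with $y=1$ and $x-y=2u-1=\eps/(2-\eps)$.
\end{proof}

\begin{corollary}
\label{cor:iff}
Let $0<\eps<1$ and $h>1-\eps$. The statement ``every canonical communication
equilibrium of $G_h$ with welfare at least $W$ is correlated'' is true if and
only if $h<2(1-\eps)$. In that case non-belief-invariant equilibria exist, and
each of them has suboptimal welfare. For $h=2$ the statement is Theorem~17
of~\cite{AFRSW}, which is thus false for every $0<\eps<1$.
\end{corollary}
\begin{proof}
For $h<2c$, combine Theorem~\ref{thm:main} and Proposition~\ref{prop:signal}.
For $h\ge 2c$, the equilibrium $Q^\circ$ has welfare at least $W$ and is not
belief-invariant, hence not correlated.
\end{proof}

\paragraph{An example.}
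Take $h=2$ and $\eps=\frac12$, so that $u=\frac23$. Under $Q^\circ$ the expected
total payoffs at the four type profiles are $1,\frac53,\frac53,2$. Their mean is
$\frac{19}{12}$, whereas $2-\eps=\frac{18}{12}$.

\paragraph{Where the original argument fails.}
In our notation, the proof in~\cite{AFRSW} derives $z\le\eps x_1$ and then uses
$(1-\eps)x_1+z\ge x_1$, which is the reverse inequality. There is also a separate
problem with the six inequalities of Lemma~16 of that paper, which do not account
correctly for false reports. They admit $x_1=x_2=z=0$, $y_1=y_2=\frac12$, and
this violates Lemma~\ref{lem:lie}. The counterexample does not depend on the
second problem, since $Q^\circ$ satisfies those six inequalities as well.

\subsection{What remains true in the original game}
\label{sec:original}

We finally return to $h=2$. There the ranking of the two classes is the opposite
of the one claimed, although the difference is small for small $\eps$.

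\begin{theorem}
\label{thm:original}
Let $0<\eps<1$ and $\delta=\eps/(2-\eps)$. In the game $G_2$ the following hold.
\begin{enumerate}
\item[(i)] The maximum welfare of a communication equilibrium is
$2-\eps+\eps\delta/2$.
\item[(ii)] Every belief-invariant equilibrium with welfare at least $2-\eps$ is
a lottery $C_\lambda$, and so has welfare exactly $2-\eps$. Hence no optimal
communication equilibrium is belief-invariant.
\item[(iii)] For every communication equilibrium $Q$ with welfare at least
$2-\eps$ there is a $\lambda$ such that, for all $\tv$, the distributions
$Q(\cdot\mid\tv)$ and $C_\lambda(\cdot\mid\tv)$ are within total variation
distance $\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $h=2$, identity~\eqref{eq:identity} becomes
\begin{equation}
\label{eq:two}
  2\bigl(\SW(Q)-(2-\eps)\bigr)=\eps(x-1)-(1-y).
\end{equation}

(i) Player $i$ of type $1$ has doubled payoff $c(1-x_i)+y$ in equilibrium, and
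could obtain $c+x_j$ by reporting $0$ and playing $0$. So $cx_i+x_j\le y\le1$.
Summing over $i$ gives $(1+c)x\le2$, that is, $x-1\le\delta$. The upper bound now
follows from~\eqref{eq:two}, and $Q^\circ$ attains it.

(ii) Belief-invariance gives $x_i=y_i+z$. Since $z\le1-y$, we get
$x-1=y+2z-1\le1-y$. The right side of~\eqref{eq:two} is then at most $-c(1-y)$.
So welfare at least $2-\eps$ forces $y=1$, whence $z=0$, $x_i=y_i$ and
$Q=C_{y_1}$. The last assertion follows from (i).

(iii) By~\eqref{eq:two}, $0\le1-y\le\eps(x-1)$, so $y\le1\le x$. By
Lemma~\ref{lem:lie} we can choose $\lambda_i\in[y_i,x_i]$ with
$\lambda_1+\lambda_2=1$. At the type profiles $00$, $10$, $01$ and $11$, the
distances between $Q$ and $C_{\lambda_1}$ are $0$, $x_1-\lambda_1$,
$x_2-\lambda_2$ and $1-y$. Each is at most $x-1$, and $x-1\le\delta$ by the proof
of (i).
\end{proof}

\section{Conclusions and open problems}
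\label{sec:conclusion}

In the games $G_h$, truthful reporting allows information to leak in one
direction only: a player of type $1$ may be told to play $1$ more often when the
opponent has type $0$. This leak lowers welfare when $h<2(1-\eps)$ and raises it
when $h>2(1-\eps)$. The phenomenon announced in~\cite{AFRSW} does occur, but the
example chosen there lies on the wrong side of the boundary. We leave two
questions.

\begin{enumerate}
\item \textit{Beyond two types and two actions.} Is there a useful condition on
the payoffs of a general game ensuring that all its optimal communication
equilibria are belief-invariant?
\item \textit{The size of the gap.} For $h<2(1-\eps)$, mixing $Q^\circ$ with a
lottery $C_\lambda$ gives non-belief-invariant equilibria whose welfare is
arbitrarily close to $W$. Identity~\eqref{eq:identity} measures the loss in terms
of the leak. How large can this rate of loss be in games with bounded payoffs and
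a given number of types?
\end{enumerate}

\end{document}
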